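# Learning Sparse Ancestral Graphs in Polynomial Time under Weak Faithfulness and Generic Noise Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a causal graph with latent confounders when causal paths may cancel. Under restricted faithfulness the true Markov equivalence class is given by a sparsest poset, but this characterization does not supply an efficient algorithm. We give an algorithm that uses $O(p^{2d+3})$ conditional independence tests and time $p^{O(d)}$ when each of the $p$ vertices of the maximal ancestral graph has at most $d$ parents. Suppose that the observed variables have additive Gaussian noise. For all mechanisms, all latent variables and almost all noise variances, the algorithm finds a sparsest poset whenever restricted faithfulness holds. In linear Gaussian models it recovers the true class under a condition weaker than adjacency-faithfulness, with no assumption on orientations. For linear Gaussian models whose noise variances are independent with bounded densities, we also prove a sample bound that is polynomial for fixed $d$. This bound requires a well-conditioned covariance matrix and a lower bound on edge strengths.

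## 1 INTRODUCTION

When some variables of a causal system are unobserved, the conditional independence (CI) relations among the others are described by a maximal ancestral graph (Richardson and Spirtes, 2002). The FCI algorithm (Spirtes et al., 2000) recovers its Markov equivalence class, and FCI+ (Claassen et al., 2013) does so with polynomially many tests when the degree is bounded. The standard guarantees for both assume faithfulness, which forbids cancellation between causal paths. Near-cancellations are common even when the coefficients are random (Uhler et al., 2013), and a regulated system may be built to produce exact ones.

Bernstein, Saeed, Squires and Uhler (2020) showed that a weaker assumption, *restricted faithfulness*, identifies the equivalence class as the solution of an optimization problem over posets. They proposed a greedy search, conjectured its consistency, and suggested that it might be brought to scale like FCI+. This leaves the question of whether one algorithm can have both the weak assumption and a polynomial running time.

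We show that it can, provided that the noise variances are not tuned to the mechanisms. In the spirit of smoothed analysis (Spielman and Teng, 2004), an adversary chooses the graph, the latent variables and all mechanisms. Only the noise variances of the observed variables are then perturbed. This does not restore faithfulness, since cancellations between directed paths persist for all variances. Our contributions are as follows:

- We show that for almost all noise variances, a variable whose addition to a conditioning set *creates* an independence is an ancestor of one of the other variables involved. This needs additive Gaussian noise, but neither linearity nor any form of faithfulness (Proposition 1).
- We use this to find a sparsest poset under restricted faithfulness in time $p^{O(d)}$. Only the number $d$ of parents is bounded, and the number of bidirected edges is arbitrary (Theorem 1(a)).
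- For linear Gaussian models with generic variances, we show that two of the three conditions in restricted faithfulness can be dropped and the third weakened (Theorem 1(b)). The algorithm can then succeed even when sparsity does not determine the answer.
- We prove a finite-sample version for linear Gaussian models with random variances. It holds uniformly over all coefficients, subject to bounds on the condition number and on edge strengths (Theorem 2).

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Directed Maximal Ancestral Graphs

Graphs have directed and bidirected edges. Vertices joined by a bidirected edge are *spouses*. We write $\operatorname{pa}(i)$ for the parents of $i$, and $\operatorname{an}(Q)$ for the ancestors of a set $Q$, including $Q$ itself. A *sink* is a vertex without children.

An interior vertex of a path is a *collider* if both of its path edges have an arrowhead at it. A path is *$m$-connecting* given $S$ if its colliders lie in $\operatorname{an}(S)$ and its noncolliders lie outside $S$. If there is no such path between two vertices, then $S$ *$m$-separates* them. A *collider path* is a path, possibly a single edge, all of whose interior vertices are colliders. Thus two vertices are $m$-separated by all remaining vertices exactly when no collider path joins them.

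A *directed maximal ancestral graph* (DMAG) has no directed cycle, has no vertex that is an ancestor of one of its spouses, and has an $m$-separating set for every nonadjacent pair. We write $\mathcal M(G)$ for the set of DMAGs with the same $m$-separations as $G$. A DAG with observed vertices $V$ and further latent vertices determines a DMAG on $V$ with the same separations and ancestor relations among $V$.

For a random vector $X$ with covariance matrix $\Sigma$, let
$$X_{i\cdot A}=X_i-\Sigma_{iA}\Sigma_{AA}^{-1}X_A,\qquad \rho(i,A;j,B)=\operatorname{cov}(X_{i\cdot A},X_{j\cdot B}),\qquad \Theta^W=(\Sigma_{WW})^{-1}.$$

We use the following known facts. The first two are from Richardson and Spirtes (2002), and the third is from Zhang (2008).

**(F1)** Induced subgraphs of a DMAG are DMAGs. If a collider path inside $\operatorname{an}(i,j)$ joins $i$ and $j$, then they are adjacent. If they are nonadjacent, then $\operatorname{an}(i,j)\setminus\{i,j\}$ $m$-separates them, and so does $\operatorname{pa}(j)$ when $i\in\operatorname{an}(j)$.

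**(F2)** In a regular Gaussian distribution that is Markov to a DMAG, the residual $r_j=X_{j\cdot\operatorname{pa}(j)}$ is uncorrelated with every proper ancestor of $j$. It is also uncorrelated with $r_i$ for every $i\ne j$ that is not a spouse of $j$.

**(F3)** From the skeleton of a DMAG $G$ and an $m$-separating set for each nonadjacent pair, the FCI orientation rules yield a member of $\mathcal M(G)$ in polynomial time.

### 2.2 Removable Vertices

Call a path $\langle i,c_1,\dots,c_r,k,j\rangle$ with $r\ge0$ a *deciding path for $k$* if $i$ and $j$ are nonadjacent and every $c_s$ is both a collider on the path and a parent of $j$. This is an unshielded triple when $r=0$ and a discriminating path otherwise. Let $N(i,j)$ be the set of vertices $k$ that are noncolliders on a deciding path for $k$ from $i$ to $j$ or from $j$ to $i$.

A vertex is *removable* if deleting it does not change the $m$-separations among the other vertices. For DMAGs, Theorem 1 of Akbari et al. (2021) reads as follows.

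**(F4)** A vertex $k$ is removable if and only if $k\notin N(i,j)$ for all nonadjacent $i,j$.

In particular, sinks are removable. We call a set $W$ *reachable* if it is obtained from $V$ by a sequence of deletions, each of a vertex that is removable in the current induced subgraph.

### 2.3 Causal Structure Discovery Algorithms

Let $\mathbb P$ be Markov to a DMAG $G^*$, in which case $G^*$ is called an *IMAP* of $\mathbb P$. The distribution is *adjacency-faithful* if adjacent vertices are dependent given every set (Ramsey et al., 2006). It is *restricted-faithful* if, in addition, the endpoints of every deciding path are dependent given every set that does not $m$-separate them. Extending Raskutti and Uhler (2018), Bernstein et al. (2020) associate to each poset $\pi$ a graph $G_\pi$, built by testing pairs given their predecessors. They prove that under restricted faithfulness every sparsest $G_\pi$ lies in $\mathcal M(G^*)$.

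Efficient algorithms have mostly been analyzed under full faithfulness. FCI+ uses $O(p^{2\Delta+4})$ tests for maximum degree $\Delta$. The bound of Akbari et al. (2021) is exponential in the size of a bidirected component together with its parents. Franquesa Monés et al. (2026) give upper and lower bounds on the number of tests without latent variables. Finite-sample guarantees with latent variables, such as those of Colombo et al. (2012) and Chen et al. (2021), use quantitative forms of faithfulness.

For DAGs, Zhang and Spirtes (2008) show that violations of faithfulness are detectable given minimality and *triangle-faithfulness*. Spirtes and Zhang (2014) build on this with a conservative algorithm that may leave features undecided. Van de Geer and Bühlmann (2013) avoid strong faithfulness by exact $\ell_0$-penalized optimization. Sadeghi and Soo (2022) obtain identifiability from the ordered upward- and downward-stability properties of Sadeghi (2017). We use only a weak form of the downward property, and we derive it from the model. Peters and Bühlmann (2014) also use an assumption on noise variances, namely that they are equal.

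Two ideas in our algorithm come from earlier work. Under faithfulness, a minimal independence reveals an ancestor (Claassen and Heskes, 2011), and FCI+ assembles large separating sets from smaller ones. FCI+ grows its sets by a least fixed point, which relies on tests between distant vertices. We use a greatest fixed point, for which it suffices to detect dependence between nearby vertices.

## 3 GENERIC NOISE VARIANCES

### 3.1 Downward Stability

An *additive noise model* is an acyclic structural equation model with independent noises in which every observed variable has the form
$$X_k=f_k(\text{parents of }k)+\sqrt{t_k}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,1),\quad k\in V.$$
The functions $f_k$ are measurable and otherwise arbitrary. There may be any finite number of latent variables, with arbitrary mechanisms. We write $G^*$ for the DMAG on $V$, set $p=|V|$, and write $\mathbb P_t$ for the law of $X_V$ at $t\in(0,\infty)^V$. Graph notation refers to $G^*$ unless stated otherwise.

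The model is *linear Gaussian* if all mechanisms are linear and all noises are centered Gaussian. Eliminating the latent variables then gives
$$X=\Lambda^\top X+\varepsilon,\qquad \operatorname{Cov}(\varepsilon)=\Omega=\Omega_0+\operatorname{diag}(t),\tag{1}$$
where $\Lambda$ and $\Omega_0$ do not depend on $t$.

**Definition 1.** A distribution is *downward stable* if
$$X_i\perp\!\!\!\perp X_j\mid X_S\quad\Longrightarrow\quad X_i\perp\!\!\!\perp X_j\mid X_{S\setminus k}$$
whenever $k\in S$ has no proper descendant in $S\cup\{i,j\}$.

The following proposition is proved in Appendix B.

**Proposition 1.** *In every additive noise model, $\mathbb P_t$ is downward stable for Lebesgue-almost every $t$.*

### 3.2 Hereditary Minimality

Some assumption on the mechanisms is still necessary.

**Example 1.** Let $X_1=\varepsilon_1$, $X_2=X_1+\varepsilon_2$ and $X_3=X_2-X_1+\varepsilon_3$, with independent $\varepsilon_k\sim\mathcal N(0,t_k)$. The true graph is complete. Yet for every $t$ the distribution is faithful to $1\to2\leftarrow3$. Any method that is correct under faithfulness therefore fails here.

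The cancellation in this example appears when a removable vertex is deleted. These are the only cancellations that we exclude.

**Definition 2.** A distribution that is Markov to $G^*$ is *hereditarily minimal* if $X_i\not\perp\!\!\!\perp X_j\mid X_{W\setminus\{i,j\}}$ for all adjacent $i,j$ and all reachable $W$ with $\{i,j\}\subseteq W\subseteq\operatorname{an}(i,j)$.

Adjacency-faithfulness implies this condition. In a linear Gaussian model, partial covariances are rational functions of $t$. The condition therefore holds for almost all $t$ as soon as it holds for one.

We say that (1) is *written on $G^*$* if the nonzero off-diagonal entries of $\Lambda$ and $\Omega_0$ are exactly the directed and bidirected edges of $G^*$. This includes every linear Gaussian DAG model with nonzero coefficients. For such models only triangles matter, as we prove in Appendix C.

**Proposition 2.** *Let a linear Gaussian model be written on $G^*$. For almost every $t$, the following condition implies that $\mathbb P_t$ is hereditarily minimal: whenever $i,k,j$ form a triangle and $k$ is a noncollider on $\langle i,k,j\rangle$, the variables $X_i$ and $X_j$ are dependent given every set that omits $k$.*

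This condition is one half of triangle-faithfulness, and it is vacuous if $G^*$ has no triangle. The next example shows that hereditary minimality alone does not identify the graph, even when combined with sparsity.

**Example 2.** With independent $\varepsilon_k\sim\mathcal N(0,t_k)$, let
$$X_1=\varepsilon_1,\quad X_2=X_1+\varepsilon_2,\quad X_3=X_1+X_2+\varepsilon_3,\quad X_4=X_3-X_1+\varepsilon_4.$$
For almost every $t$, the only pairwise CI relations are
$$X_2\perp\!\!\!\perp X_4\mid X_1,X_3\qquad\text{and}\qquad X_1\perp\!\!\!\perp X_4\mid X_2.$$
The absence of others can be checked at $t=(1,1,2,1)$. The second relation violates adjacency-faithfulness. Hereditary minimality holds because $\{1,2,4\}$ is not reachable.

Let $G'$ have the edges $1\leftarrow2\to4$ and edges from $1,2,4$ into $3$. It is also an IMAP with five edges, and $\mathbb P_t$ is hereditarily minimal for it too. An IMAP with four edges would have to represent both relations. The second forces a collider on $\langle1,3,4\rangle$, and the first then forces $3\to2$, which contradicts the second. So $G^*$ and $G'$ are inequivalent sparsest IMAPs. Downward stability tells them apart: vertex $3$ is a sink of $G'$, but it cannot be dropped from the first relation.

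## 4 CERTIFIED ANCESTORS

### 4.1 Certificates and Closures

A *certificate* for $k$ is a pair $(k,T)$ with $k\in T\subseteq V$. It is *sound* if $k$ has a proper descendant in $T$, and it lies *inside* $U$ if $T\subseteq U$.

**Definition 3.** Let $R$ be a set of certificates. A set $U\supseteq Q$ is *$R$-supported over $Q$* if every $k\in U\setminus Q$ has a certificate in $R$ that lies inside $U$. The *closure* $\operatorname{cl}_R(Q)$ is the largest such set.

The closure exists because unions of supported sets are supported. To compute it, start from $V$ and repeatedly delete a vertex outside $Q$ that has no certificate inside the current set. Vertices may support one another in a circle. Acyclicity makes this safe: if the certificates are sound, every maximal vertex of a supported set belongs to $Q$.

Call $R$ *complete at* a nonadjacent pair $i,j$ if $N(i,j)\subseteq\operatorname{cl}_R(i,j)$, and *complete* if this holds at all such pairs. The following proposition, proved in Appendix D, shows that closures can then replace the unknown ancestor sets.

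**Proposition 3.** *Let $R$ be sound and complete. Then $T_{ij}=\operatorname{cl}_R(i,j)$ is reachable and contained in $\operatorname{an}(i,j)$ for all $i\neq j$. If $i$ and $j$ are nonadjacent, then $T_{ij}\setminus\{i,j\}$ $m$-separates them in $G^*$.*

### 4.2 The Algorithm

> **Algorithm 1 (Certified Ancestors).**
>
> **Input:** a CI oracle and a bound $d\ge1$ on the number of parents.
>
> 1. Set $R=\emptyset$ and perform $p$ rounds of the following.
>    - For each $Q\subseteq V$ with $|Q|\le2d+2$, compute $T=\operatorname{cl}_R(Q)$.
>    - For all distinct $i,j,k\in Q$, record $(k,T)$ if $X_i$ and $X_j$ are independent given $X_{T\setminus\{i,j\}}$ but dependent given $X_{T\setminus\{i,j,k\}}$.
>    - At the end of the round, add the recorded certificates to $R$.
> 2. For each pair $i,j$, set $S_{ij}=\operatorname{cl}_R(i,j)\setminus\{i,j\}$. Declare the pair nonadjacent, with separating set $S_{ij}$, if $X_i\perp\!\!\!\perp X_j\mid X_{S_{ij}}$.
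> 3. Orient the resulting skeleton by (F3) and return the DMAG.

An independence found in Step 1 never deletes an edge. In Example 2, the unfaithful relation only yields the sound certificate $(2,\{1,2,4\})$. The other relation yields $(3,V)$. Hence $\operatorname{cl}_R(1,4)=V$, and Step 2 keeps the edge between $1$ and $4$.

The next proposition is proved in Appendix E.

**Proposition 4.** *Let $\mathbb P$ be Markov to $G^*$ and downward stable, and let every vertex have at most $d$ parents. Suppose that $\mathbb P$ is restricted-faithful, or that it is regular Gaussian and hereditarily minimal. Then Step 1 produces a sound and complete set of certificates.*

We can now state our main result.

**Theorem 1.** *Algorithm 1 uses $O(p^{2d+3})$ CI tests and time $p^{O(d)}$. Fix an additive noise model in which every vertex of $G^*$ has at most $d$ parents. For almost every $t$, the algorithm returns a member $M$ of $\mathcal M(G^*)$ in each of the following cases:*

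*(a) $\mathbb P_t$ is restricted-faithful;*

*(b) the model is linear Gaussian and $\mathbb P_t$ is hereditarily minimal.*

*In case (a), the ancestor order of $M$ is a sparsest poset.*

*Proof.* Step 1 uses at most $2p\sum_{q\le2d+2}\binom pq q^3=O(p^{2d+3})$ tests. Each closure takes time polynomial in $p$ and $|R|$.

By Propositions 1 and 4, $R$ is sound and complete. By Proposition 3, Step 2 finds a true $m$-separating set for every nonadjacent pair. Hereditary minimality holds in both cases, so Step 2 keeps every edge. Then (F3) gives $M\in\mathcal M(G^*)$.

In case (a), the ancestor order $\pi$ of $M$ satisfies $G_\pi=M$ by Proposition 2 of Bernstein et al. (2020). By adjacency-faithfulness, the graph of every poset contains the skeleton of $M$. ∎

## 5 FINITE-SAMPLE RESULTS

We now consider linear Gaussian models, for which certificates can be obtained from small regressions. Write $\operatorname{pa}_W(j)=\operatorname{pa}(j)\cap W$.

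**Definition 4.** The covariance matrix $\Sigma$ of $X_V$ is *$\lambda$-minimal* if the following hold for every reachable $W$ and every edge of $G^*[W]$.

1. If $i\to j$, the coefficient of $X_i$ in the regression of $X_j$ on $\operatorname{pa}_W(j)$ is at least $\lambda$ in absolute value.
2. If $i\leftrightarrow j$, then $|\rho(i,A;j,B)|\ge\lambda$ for all $A,B\subseteq(W\cap\operatorname{an}(i,j))\setminus\{i,j\}$ with $A\supseteq\operatorname{pa}_W(i)$ and $B\supseteq\operatorname{pa}_W(j)$.

The condition involves only adjacent pairs and their ancestors. For a triangle-free DAG model it says simply that every edge coefficient is at least $\lambda$ in absolute value. Indeed, a removable vertex is then a sink or has a single neighbor, so deleting it changes no remaining coefficient.

If neither endpoint has a spouse among the proper ancestors of the other, then by (F2) the second condition concerns a single residual covariance. In general it involves more quantities than Definition 2.

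> **Algorithm 2.**
>
> **Input:** an estimate $\widehat\Sigma$, a bound $d\ge1$ and thresholds $\epsilon<\mu$. Let $\widehat\rho$ denote $\rho$ computed from $\widehat\Sigma$.
>
> 1. For all $i\ne j$, all $A,B\subseteq V\setminus\{i,j\}$ of size at most $d$, and all $k\in B\setminus A$, add $(k,\{i,j\}\cup A\cup B)$ to $R$ if
> $$|\widehat\rho(i,A;j,B)|\le\epsilon\qquad\text{and}\qquad|\widehat\rho(i,A;j,B\setminus k)|\ge\mu.$$
> 2. Run Steps 2 and 3 of Algorithm 1, accepting independence when $|\widehat\rho(i,S_{ij};j,S_{ij})|\le\epsilon$.

This takes $p^{O(d)}$ arithmetic operations. Appendix F proves the following theorem and gives the thresholds explicitly.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $p,d,\kappa,\phi\ge1$ and $\lambda,\delta\in(0,1)$, there are thresholds $\epsilon,\mu$ and a tolerance*
$$\eta\ge\left(\frac{\delta\lambda}{2p\kappa\phi}\right)^{Cd^3}$$
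*for which the following holds. Fix a linear Gaussian model in which every vertex of $G^*$ has at most $d$ parents. Draw the variances $t_k>0$ independently from densities bounded by $\phi$. Outside an event of probability at most $\delta$, if $\Sigma$ is $\lambda$-minimal and has eigenvalues in $[1/\kappa,\kappa]$, then Algorithm 2 returns a member of $\mathcal M(G^*)$ for every symmetric $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|_{\mathrm{op}}\le\eta$.*

By standard Gaussian concentration, the sample covariance matrix of $O(\kappa^2\eta^{-2}(p+\log(2/\delta)))$ observations meets this tolerance with probability at least $1-\delta$. For fixed $d$, the sample size is therefore polynomial in $p,\kappa,\phi,1/\lambda$ and $1/\delta$. The bound has no separate dependence on the number of latent variables.

## 6 DISCUSSION

We showed that generic noise variances supply the part of faithfulness that certifies ancestors. For graphs with boundedly many parents, this makes the sparsest poset computable in polynomial time under restricted faithfulness. In linear Gaussian models it also identifies the true class in some cases where sparsity does not. Examples 1 and 2 show that neither hereditary minimality nor genericity can simply be dropped from Theorem 1(b).

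Our algorithm is not a greedy search, so it does not decide the conjecture of Bernstein et al. about their search. We also do not claim that it succeeds whenever the sparsest poset is correct. The exponent in Theorem 2 has not been optimized, and we have not evaluated the algorithms empirically. It would be interesting to reduce this exponent and to extend the method to selection bias.

## References

Akbari, S., Mokhtarian, E., Ghassami, A. and Kiyavash, N. (2021). Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*.

Bernstein, D. I., Saeed, B., Squires, C. and Uhler, C. (2020). Ordering-based causal structure learning in the presence of latent variables. *AISTATS*.

Chen, W., Drton, M. and Shojaie, A. (2021). Causal structural learning via local graphs. arXiv:2107.03597.

Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *UAI*.

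Claassen, T., Mooij, J. and Heskes, T. (2013). Learning sparse causal models is not NP-hard. *UAI*.

Colombo, D., Maathuis, M., Kalisch, M. and Richardson, T. (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics* 40.

Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.

Ramsey, J., Spirtes, P. and Zhang, J. (2006). Adjacency-faithfulness and conservative causal inference. *UAI*.

Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.

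Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. *JMLR* 18.

Sadeghi, K. and Soo, T. (2022). Conditions and assumptions for constraint-based causal structure learning. *JMLR* 23.

Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *Journal of the ACM* 51.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.

Spirtes, P. and Zhang, J. (2014). A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. *Statistical Science* 29.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41.

van de Geer, S. and Bühlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Annals of Statistics* 41.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.

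Zhang, J. and Spirtes, P. (2008). Detection of unfaithfulness and robust causal inference. *Minds and Machines* 18.

# APPENDIX

## A Graph Theory

For vertices, the words *maximal* and *comparable* refer to the ancestor order, in which descendants are larger.

**Lemma 1.**

*(a) If $k$ is a noncollider on a deciding path $\langle i,c_1,\dots,c_r,k,j\rangle$, then all interior vertices of the path lie in $N(i,j)$. If $r\ge1$, then $k\to j$. Moreover, $N(i,j)$ is contained in $\operatorname{pa}(i)\cup\operatorname{pa}(j)$ and in every set that $m$-separates $i$ and $j$.*

*(b) If $W$ is reachable, then $G^*[W]$ and $G^*$ have the same $m$-separations and ancestor relations on $W$. The set $W\cap\operatorname{an}(Q)$ is reachable for every $Q\subseteq W$. If $i,j\in W\subseteq\operatorname{an}(i,j)$ are nonadjacent, then $W\setminus\{i,j\}$ $m$-separates them.*

*(c) Let $k$ be removable in a DMAG on $U$. If distinct vertices $x,y$ are each joined to $k$ by a collider path, then a collider path joins $x$ and $y$.*

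*Proof.* (a) Each $c_s$ is a noncollider on the deciding path $\langle i,c_1,\dots,c_s,j\rangle$. If $r=0$, then $k$ is a parent of an endpoint. If $r\ge1$, then $k\to j$ or $k\to c_r\to j$, and the latter also forces $k\to j$. Suppose that $S$ omits $k$. Follow the path to its first interior vertex outside $S$, and then take the edge to $j$. The resulting path is $m$-connecting given $S$.

(b) Each deletion preserves $m$-separations by definition. If $a\to k\to b$ and $k$ is removable, then $a$ and $b$ are adjacent by (F4), so $a\to b$. Thus ancestor relations are preserved. The set $W\cap\operatorname{an}(Q)$ is obtained from $W$ by deleting sinks. The last claim is (F1) applied to $G^*[W]$.

(c) If the two paths share a vertex other than $k$, join them at the first shared vertex seen from $x$. This gives a collider path. Otherwise, concatenate them. If $k$ is a collider on the result, we are done. If not, the result is $m$-connecting given $U\setminus\{x,y,k\}$. By removability, $x$ and $y$ remain $m$-connected given all other vertices after $k$ is deleted. So a collider path joins them. ∎

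## B Proof of Proposition 1

Fix $i,j,S,k$ as in Definition 1, and fix all variances except $t=t_k$. Write $Y=X_{S\setminus k}$ and $X_k=F+\sqrt t\,\xi_k$. Since $k$ is not an ancestor of $i$, $j$ or $S\setminus k$, the vector $(F,X_i,X_j,Y)$ is independent of $\xi_k$, and its law does not depend on $t$.

Let $E_y$ denote expectation under a regular conditional law of this vector given $Y=y$. Conditioning further on $X_k=x$ reweights that law by
$$g=\exp\!\big(-(x-F)^2/(2t)\big).$$
For rational $q,q'$, put $a=\mathbf 1\{X_i\le q\}$ and $b=\mathbf 1\{X_j\le q'\}$, and define
$$D_y(x,t)=E_y[abg]\,E_y[g]-E_y[ag]\,E_y[bg].$$
The conditional density of $X_k$ given $Y$ is positive, and $D_y$ is continuous in $x$. Hence $X_i\perp\!\!\!\perp X_j\mid X_S$ at $t$ implies $D_y(0,t)=0$ for almost every $y$.

Suppose that this independence holds for uncountably many $t$. Choose among them a sequence of distinct values with a limit in $(0,\infty)$. The function $D_y(0,t)$ is analytic in $1/t>0$, being built from Laplace transforms of finite measures on $[0,\infty)$. For almost every $y$ it vanishes on the sequence, and therefore identically. Letting $t\to\infty$ gives $E_y[ab]=E_y[a]E_y[b]$ by bounded convergence. There are only countably many pairs $q,q'$, so $X_i\perp\!\!\!\perp X_j\mid Y$.

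The implication in Definition 1 thus fails for at most countably many $t_k$ when the other variances are fixed. The set of all $t$ at which it fails is measurable. Indeed, $X_V$ has a density that is jointly measurable in $(t,x)$, and each CI relation is an almost-everywhere identity between its marginals. Fubini's theorem and a finite union over $i,j,S,k$ finish the proof. ∎

## C Proof of Proposition 2

Let $i,j,W$ be as in Definition 2. If some $k\notin W$ is a noncollider on a path $\langle i,k,j\rangle$, the hypothesis gives the required dependence. Assume that there is no such $k$.

Eliminate the vertices outside $W$ from (1) along a deletion sequence for $W$. Eliminating $k$ replaces $\Lambda_{ab}$ by $\Lambda_{ab}+\Lambda_{ak}\Lambda_{kb}$ and $\varepsilon_b$ by $\varepsilon_b+\Lambda_{kb}\varepsilon_k$.

We claim that $\Lambda$ stays supported on directed edges, and that the off-diagonal part of $\Omega$ stays supported on adjacent pairs. If this holds before the step, then the parameters of a pair $a,b$ change only if both are adjacent to $k$ and one is a child of $k$. Such a pair is adjacent by (F4). If $\Lambda_{ab}$ changes, then $a\to k\to b$, so $a\to b$. This proves the claim and shows that the parameters of the pair $i,j$ never change.

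On $W$ we now have
$$\Theta^W=(I-\Lambda)\big(\Omega_0'+\operatorname{diag}(t_W)\big)^{-1}(I-\Lambda)^\top,$$
where $\Lambda$ and $\Omega_0'$ do not depend on $t_W$. Expand $\Theta^W_{ij}$ as a power series in the variables $1/t_v$, $v\in W$. If $i\to j$, the coefficient of $1/t_j$ is $-\Lambda_{ij}\ne0$. If $i\leftrightarrow j$, both vertices are sinks of $G^*[W]$, and the coefficient of $1/(t_it_j)$ is $-\Omega_{ij}\neq0$. So $\Theta^W_{ij}$ is a nonzero rational function of $t$, and it vanishes only on a null set. ∎

## D Proof of Proposition 3

For the analysis, define the certificates
$$R^*=\{(k,\{i,j,k\}): i,j\text{ nonadjacent},\ k\in N(i,j)\}.$$
They are sound by Lemma 1(a).

**Lemma 2.**

*(a) The closure $\operatorname{cl}_R(Q)$ is monotone in $R$ and $Q$, and idempotent in $Q$. If $R$ is sound, then $\operatorname{cl}_R(Q)\subseteq\operatorname{an}(Q)$.*

*(b) If $\operatorname{cl}_{R^*}(W)=W$, then $W$ is reachable and contains $N(i,j)$ for all nonadjacent $i,j\in W$.*

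*Proof.* (a) Adding certificates preserves support. If $Q\subseteq Q'$, then $\operatorname{cl}_R(Q)\cup Q'$ is supported over $Q'$. A set that is supported over $\operatorname{cl}_R(Q)$ is supported over $Q$. Finally, a maximal vertex of a set has no sound certificate inside that set. So when $R$ is sound, every maximal vertex of $\operatorname{cl}_R(Q)$ lies in $Q$.

(b) Starting from $V$, delete removable vertices outside $W$ for as long as possible, and call the resulting set $U$. By (F4), every $k\in U\setminus W$ is a noncollider on a deciding path for $k$ in $G^*[U]$. This path is also deciding in $G^*$. Hence $U$ is $R^*$-supported over $W$, so $U=W$. The set $W\cup N(i,j)$ is also $R^*$-supported over $W$, which proves the second claim. ∎

*Proof of Proposition 3.* Write $T=T_{ij}$. Lemma 2(a) gives $T\subseteq\operatorname{an}(i,j)$ and $\operatorname{cl}_R(T)=T$.

Let $U=\operatorname{cl}_{R^*}(T)$, and let $U'$ be the union of $U$ with the sets $\operatorname{cl}_R(a,b)$ over all nonadjacent $a,b\in U$. By completeness, every vertex of $U\setminus T$ lies in $\operatorname{cl}_R(a,b)\setminus\{a,b\}$ for one of these pairs. The same is true of every vertex of $U'\setminus U$. Thus $U'$ is $R$-supported over $T$, and so $U=T$. Lemmas 2(b) and 1(b) give the result. ∎

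## E Proof of Proposition 4

We first show that, in the Gaussian case, the dependences that we need cannot cancel.

**Lemma 3.** *Let $\mathbb P$ be regular Gaussian, downward stable and hereditarily minimal. If $W$ is reachable and a collider path joins $a$ and $b$ in $G^*[W]$, then $\Theta^W_{ab}\ne0$.*

*Proof.* We use induction on $|W|$ and, for fixed $W$, on the length of the path. If $W\subseteq\operatorname{an}(a,b)$, then $a$ and $b$ are adjacent by (F1), and Definition 2 applies.

Otherwise, let $c$ be maximal in $W\setminus\operatorname{an}(a,b)$. It has no proper descendant in $W$, so $W\setminus c$ is reachable. Recall the identity
$$\Theta^{W\setminus c}_{ab}=\Theta^W_{ab}-\Theta^W_{ac}\Theta^W_{bc}/\Theta^W_{cc}.\tag{2}$$
Suppose that $\Theta^W_{ab}=0$. Downward stability gives $\Theta^{W\setminus c}_{ab}=0$. If the path avoids $c$, this contradicts the induction hypothesis for $W\setminus c$. If it passes through $c$, then (2) gives $\Theta^W_{ac}\Theta^W_{bc}=0$. This contradicts the induction hypothesis for the two shorter paths. ∎

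**Lemma 4.** *Assume the hypotheses of Proposition 4. Let $a,b\in W\subseteq\operatorname{an}(a,b)$ be nonadjacent, with $\operatorname{cl}_{R^*}(W)=W$. Then $X_a$ and $X_b$ are independent given $X_{W\setminus\{a,b\}}$, and dependent given $X_{W\setminus\{a,b,k\}}$ for every $k\in N(a,b)$.*

*Proof.* The independence follows from Lemmas 2(b) and 1(b). Under restricted faithfulness, the dependence follows from Lemma 1(a). In the Gaussian case, the deciding path for $k$ lies in $W$ and splits at $k$ into two collider paths. Lemma 3 gives $\Theta^W_{ak}\Theta^W_{bk}\ne0$. Since $\Theta^W_{ab}=0$, identity (2) gives $\Theta^{W\setminus k}_{ab}\ne0$. ∎

*Proof of Proposition 4.* Every recorded certificate is sound by downward stability. We show by induction on $r$ that, after round $r$, the set $R$ is complete at every nonadjacent pair $u,v$ with $|\operatorname{an}(u,v)|\le r$. This is vacuous for $r\le1$.

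Let $R$ be the set at the start of round $r$, and let $u,v$ be nonadjacent with $|\operatorname{an}(u,v)|=r$. Put
$$W=\operatorname{cl}_{R\cup R^*}(u,v).$$
By Lemma 2(a), $W\subseteq\operatorname{an}(u,v)$, and both $\operatorname{cl}_R$ and $\operatorname{cl}_{R^*}$ fix $W$.

Call a nonadjacent pair $a,b\in W$ a *top pair* if $\operatorname{an}(a,b)=\operatorname{an}(u,v)$. By induction, $R$ is complete at every other nonadjacent pair in $W$. Let $Q\subseteq W$ be the union of $\{u,v\}$ with the sets $N(a,b)$ of all top pairs.

*The set $Q$ is small.* If $u$ and $v$ are incomparable, they form the only top pair, and $|Q|\le2d+2$ by Lemma 1(a). Otherwise, say $u\in\operatorname{an}(v)$. Every top pair then has the form $a,v$, and $N(a,v)\subseteq\operatorname{pa}(v)$ by (F1) and Lemma 1(a). Hence $|Q\cup\{a\}|\le d+3$. In both cases, $|Q\cup\{a,b\}|\le2d+2$ for every top pair.

*The closure of $Q$ is $W$.* Every $k\in W\setminus Q$ has a certificate inside $W$ from $R$ or from $R^*$. In the second case, $k\in N(a,b)$ for a pair in $W$ that is not a top pair. Then $k\in\operatorname{cl}_R(a,b)\subseteq W$, so $k$ again has a certificate from $R$ inside $W$. Thus $W$ is $R$-supported over $Q$. It follows that $\operatorname{cl}_R(Q')=W$ whenever $Q\subseteq Q'\subseteq W$.

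For each top pair $a,b$, round $r$ therefore examines $Q\cup\{a,b\}$ with $T=W$. By Lemma 4 it records $(k,W)$ for all $k\in N(a,b)$. After the round, $W$ is supported over $\{u,v\}$. Since $N(u,v)\subseteq W$, this completes the induction. ∎

## F Proof of Theorem 2

Set
$$K=4\kappa^3,\qquad \gamma=\frac{\delta}{40d^3p^3K^4\phi},\qquad \mu=\frac{\lambda\,\gamma^{5d^3}(\lambda/K^3)^d}{2\kappa Kp},\qquad \epsilon=\frac{\delta\mu}{16\kappa\phi\,p^{2d+3}},\qquad \eta=\frac{\epsilon}{10\kappa^4}.$$
This $\eta$ satisfies the stated bound. Let $\mathcal E$ be the event that $\Sigma$ is $\lambda$-minimal with eigenvalues in $[1/\kappa,\kappa]$. We bound the probabilities of bad events intersected with $\mathcal E$, and never condition on $\mathcal E$.

### F.1 Estimation Error and Soundness

On $\mathcal E$, every $\widehat\rho$ is within $\epsilon$ of $\rho$. To see this, write a residual as $w^\top X$. Its variance is at most $\kappa$, so $\|w\|\le\kappa$. The normal equations give $\|\widehat w-w\|\le2\kappa^2\eta\le\kappa$. Expanding $\widehat w_1^\top\widehat\Sigma\widehat w_2-w_1^\top\Sigma w_2$ then bounds the error by $10\kappa^4\eta=\epsilon$.

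Fix a tuple $(i,j,A,B,k)$ from Step 1 of Algorithm 2 whose certificate is unsound. Among the covariances on $\{i,j\}\cup A\cup B$, only $\Sigma_{kk}$ depends on $t_k$. Hence
$$\rho(i,A;j,B)=\rho_0-q/x,\qquad \rho_0=\rho(i,A;j,B\setminus k),\qquad x=\operatorname{var}(X_{k\cdot B\setminus k}),$$
where $\rho_0$, $q$ and $x-t_k$ do not depend on $t_k$.

If the certificate is recorded on $\mathcal E$, then $|\rho_0|\ge\mu/2$ and $|\rho_0-q/x|\le2\epsilon$. This implies $|x-q/\rho_0|\le4\kappa\epsilon/\mu$. Given the other variances, that event has probability at most $8\kappa\phi\epsilon/\mu$. There are at most $p^{2d+3}$ tuples. So outside an event of probability $\delta/2$, all recorded certificates are sound for every admissible $\widehat\Sigma$.

### F.2 Two Lemmas

The first lemma is a quantitative version of the induction step in Lemma 3.

**Lemma 5.** *Let $\Gamma$ be a positive definite matrix indexed by $T$ that depends on $t_c$ only through $\Gamma_{cc}=\mathrm{const}+t_c$. Write $\Psi^U=(\Gamma_{UU})^{-1}$, and let $a,b\in T\setminus c$ be distinct. The event that $\Gamma$ has eigenvalues in $[1/K,K]$ and*
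$$|\Psi^T_{ab}|<\gamma\max\big\{|\Psi^{T\setminus c}_{ab}|,\ |\Psi^T_{ac}\Psi^T_{bc}|\big\}$$
*has probability at most $4K^4\phi\gamma$.*

*Proof.* Let $x=1/\Psi^T_{cc}$ and $s=\Psi^{T\setminus c}_{ab}$. Block inversion gives $\Psi^T_{ab}=s+q/x$ and $\Psi^T_{ac}\Psi^T_{bc}=q/x^2$, where $s$, $q$ and $x-t_c$ do not depend on $t_c$.

On the event in question, $x\in[1/K,K]$, and so $|sx+q|<\gamma K^3\max(|s|,|q|)$. Since $\gamma K^3<1/2$, this is impossible if $|s|\le|q|/(2K)$. Otherwise it implies $|x+q/s|<2\gamma K^4$, which confines $t_c$ to an interval of length $4\gamma K^4$. ∎

The second lemma handles a common parent of two incomparable vertices.

**Lemma 6.** *Let $u,j$ be nonadjacent and incomparable, with $u\leftarrow k\to j$. Let $W\subseteq\operatorname{an}(u,j)$ be a reachable set containing $u,k,j$. Suppose that $k$ is removable in $G^*[U]$ for every proper subset $U=W\cap\operatorname{an}(U)$ of $W$ that contains $k$.*

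*For $v\in\{u,j\}$, let $C_v$ be the set of vertices other than $k$ that are joined to $k$ by a collider path in $(W\cap\operatorname{an}(v))\setminus v$. Then $C_v\subseteq\operatorname{pa}(v)$. Moreover, $C_u\subseteq\operatorname{an}(j)$ or $C_j\subseteq\operatorname{an}(u)$.*

*Proof.* Suppose that one of these collider paths leaves $\operatorname{pa}(v)$. Its first vertex outside $\operatorname{pa}(v)$, counted from $k$, is an ancestor of $v$ and is therefore nonadjacent to $v$. This gives a deciding path with noncollider $k$ in $W\cap\operatorname{an}(v)$, contradicting (F4).

If the second claim fails, choose $x$ maximal in $C_u\setminus\operatorname{an}(j)$ and $y$ maximal in $C_j\setminus\operatorname{an}(u)$. We apply Lemma 1(c) three times:

- to $x,j$ in $W\cap\operatorname{an}(C_u\cup\{j\})$;
- to $y,u$ in $W\cap\operatorname{an}(C_j\cup\{u\})$;
- to $x,y$ in $W\cap\operatorname{an}(C_u\cup C_j\cup\{k\})$.

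Each of these sets is a proper subset of $W$ that contains the required paths to $k$. By the choice of $x$ and $y$, the two vertices named are sinks of the set in each case. A collider path between two sinks is bidirected. The three paths therefore yield a bidirected path from $u$ to $j$ inside $\operatorname{an}(u,j)$, contradicting (F1). ∎

### F.3 Completeness

Fix a nonadjacent pair $i_0,j_0$ and a vertex $k\in N(i_0,j_0)$. Let $W_0=\operatorname{cl}_{R^*}(i_0,j_0)$. We show that a certificate for $k$ inside $W_0$ is recorded, except on an event of probability $20d^3K^4\phi\gamma$. The choices in Steps 1 and 2 below depend only on $G^*$.

**Step 1: choice of variables.** Among the deciding paths $\langle u,c_1,\dots,c_r,k,j\rangle$ in $G^*[W_0]$ with noncollider $k$, choose one for which $\operatorname{an}(u,j)$ is minimal under inclusion. Put $W=W_0\cap\operatorname{an}(u,j)$. This set is reachable, and by (F4) it has the removability property required in Lemma 6.

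We may assume that $k\to j$ and $j\notin\operatorname{an}(u)$. This is automatic if $r\ge1$. If $r=0$, it can be arranged by exchanging the endpoints.

Let $r_v$ denote the residual of $X_v$ on $\operatorname{pa}_W(v)$, and let $\beta_{kv}$ denote the coefficient of $X_k$ in that regression. Fact (F2) applies to $G^*[W]$. We choose a set $A$ with $k\notin A$ and $|A|\le d$ such that $Y_u=X_{u\cdot A}$ is uncorrelated with $r_j$.

- *Case I: $u\in\operatorname{an}(j)$.* Take $A=\emptyset$.
- *Case II: $u,j$ are incomparable and $k\notin\operatorname{pa}(u)$.* Take $A=\operatorname{pa}_W(u)$, so that $Y_u=r_u$. Since $u$ is a sink of $G^*[W]$, the first edge of the path is bidirected.
- *Case III: $u,j$ are incomparable and $k\in\operatorname{pa}(u)$.* Replace the path by $\langle u,k,j\rangle$. By Lemma 6, after exchanging the endpoints if necessary, $C_u\subseteq\operatorname{pa}(u)\cap\operatorname{an}(j)$. Take $A=\operatorname{pa}_W(u)\setminus k$. By the Markov property, the regression of $X_k$ on $(W\cap\operatorname{an}(u))\setminus\{u,k\}$ uses only $C_u$. Thus
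$$Y_u=r_u+\beta_{ku}X_{k\cdot C_u},\tag{3}$$
and both terms are uncorrelated with $r_j$.

Let $B=\operatorname{pa}_W(j)$, and let $P=\langle u,c_1,\dots,c_r,k\rangle$. This is a collider path with at most $d$ edges. Let $T$ consist of $u$, the set $B$, and all parents of vertices of $P$ that lie in $W\cap\operatorname{an}(j)$. Then $|T|\le(d+1)^2$, and $T\setminus u$ consists of proper ancestors of $j$.

Put $Y_v=X_v$ for $v\in T\setminus u$. Every $Y_v$ with $v\in T$ is uncorrelated with $r_j$. Let $\Gamma=\operatorname{Cov}(Y_T)$ and $\Psi^U=(\Gamma_{UU})^{-1}$. On $\mathcal E$, the linear map that replaces $X_u$ by $Y_u$ has norm at most $2\kappa$, as does its inverse. So the eigenvalues of $\Gamma$ lie in $[1/K,K]$.

**Step 2: a lower bound on $|\Psi^T_{uk}|$.** We build a recursion tree with nodes $(U,a,b)$. Here $a,b$ are the endpoints of a subpath of $P$ contained in $U\subseteq T$. The root is $(T,u,k)$.

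A node is a leaf if $U\subseteq\operatorname{an}(a,b)$. Otherwise, choose $c$ maximal in $U\setminus\operatorname{an}(a,b)$. If $c$ lies on the subpath, the children are $(U,a,c)$ and $(U,c,b)$. If not, the only child is $(U\setminus c,a,b)$. The tree has at most $d$ leaves and at most $d(|T|+1)\le5d^3$ internal nodes.

Lemma 5 applies to $\Gamma_{UU}$ at each internal node, because $c$ has no proper descendant in $U$. In particular, if $u\in U$, the regression coefficients that define $Y_u$ do not depend on $t_c$.

At a leaf, $U=T\cap\operatorname{an}(a,b)$, and $a,b$ are adjacent by (F1). Let $S=U\setminus\{a,b\}$, and let $\sigma$ be the partial covariance of $Y_a$ and $Y_b$ given $Y_S$. We claim that $|\sigma|\ge\lambda/\kappa$ on $\mathcal E$.

- Suppose that we are in Case I, or that $u\notin\{a,b\}$. Then $Y_U=X_U$, and $U$ contains the parents in $W$ of both endpoints. For a bidirected edge, Definition 4 applies directly. For a directed edge, $\sigma$ is the regression coefficient times a conditional variance, which is at least $1/\kappa$.
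- Suppose that $a=u$ in Case II. If $b\to u$, the second vertex of $P$ would be both a spouse and an ancestor of $u$. So $u\leftrightarrow b$, and Definition 4 applies to $\sigma=\rho(u,\operatorname{pa}_W(u);b,S)$.
- Suppose that $a=u$ in Case III. Then $b=k$ and $C_u\subseteq S\subseteq\operatorname{an}(u)$. By (3), $\sigma=\beta_{ku}\operatorname{var}(X_{k\cdot S})$.

This proves the claim. The conditional covariance matrix of $(Y_a,Y_b)$ has determinant at most $K^2$, so $|\Psi^U_{ab}|\ge\lambda/K^3$ at every leaf. Applying Lemma 5 at all internal nodes gives, except on an event of probability $20d^3K^4\phi\gamma$,
$$|\Psi^T_{uk}|\ge\gamma^{5d^3}(\lambda/K^3)^d.\tag{4}$$

**Step 3: the certificate.** Let $Z=X_{k\cdot B\setminus k}$ and $g=\operatorname{cov}(Y_T,Z)$. The vector $\Psi^Tg$ lists the coefficients of $Z$ as a combination of $Y_T$, so its $u$-coordinate is zero. Since $g$ vanishes on $B\setminus k$,
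$$0=\Psi^T_{uk}\operatorname{var}(Z)+\sum_{v\in T\setminus B}\Psi^T_{uv}\,g_v.$$
Hence some $v\in T\setminus B$ satisfies $|g_v|\ge|\Psi^T_{uk}|/(\kappa Kp)$.

Put $A_v=A$ if $v=u$, and $A_v=\emptyset$ otherwise. Since $X_{j\cdot B\setminus k}=r_j+\beta_{kj}Z$ and $|\beta_{kj}|\ge\lambda$, inequality (4) yields
$$\rho(v,A_v;j,B)=0,\qquad|\rho(v,A_v;j,B\setminus k)|=|\beta_{kj}g_v|\ge2\mu.$$
As $\epsilon\le\mu$, Algorithm 2 records the corresponding certificate for $k$, and it lies inside $W_0$.

### F.4 Conclusion

There are at most $p^3$ triples $(i_0,j_0,k)$. So outside an event of probability $\delta/2$, the conclusion of Section F.3 holds for all of them.

Fix a nonadjacent pair $i,j$. Every $k\in\operatorname{cl}_{R^*}(i,j)\setminus\{i,j\}$ lies in $N(a,b)$ for some $a,b\in\operatorname{cl}_{R^*}(i,j)$. It therefore has a recorded certificate inside $\operatorname{cl}_{R^*}(a,b)\subseteq\operatorname{cl}_{R^*}(i,j)$. Consequently
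$$N(i,j)\subseteq\operatorname{cl}_{R^*}(i,j)\subseteq\operatorname{cl}_R(i,j),$$
and $R$ is complete.

Together with Section F.1, this shows that Proposition 3 applies on $\mathcal E$ outside an event of probability $\delta$. The quantity $\rho(i,S_{ij};j,S_{ij})$ is then zero for nonadjacent pairs. For adjacent pairs, Definition 4 shows that its absolute value is at least $\lambda/\kappa>2\epsilon$. All adjacency decisions and separating sets are therefore correct, and (F3) finishes the proof. ∎
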